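\documentclass[preprint,11pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Rp}{\mathbb{R}_{\ge0}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\loc}{\mathrm{loc}}
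\newcommand{\yref}{y_{\mathrm{ref}}}

\begin{document}

\begin{frontmatter}

\title{Funnel control with well-posed internal dynamics:\\ sharp growth conditions in place of BIBO stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider funnel control of uncertain nonlinear systems with known relative degree whose infinite-dimensional internal dynamics need not be bounded-input, bounded-output (BIBO) stable. Suppose that they form an exponentially stable well-posed linear system with initial state in the domain of the generator, and that the high-frequency gain is bounded and positive definite uniformly in the output of this system. We prove that the usual funnel controller achieves prescribed performance with bounded input whenever the drift grows with an exponent $\kappa<6$ in this output. A transport equation shows that the statement fails for $\kappa=6$. For arbitrary initial states, the exponent one is admissible and no larger exponent is. The result for linear growth extends to well-posed semilinear equations with unbounded control and observation operators which are bounded-input, bounded-state stable. The BIBO stable components covered by the existing theory may be present in addition, without any growth restriction.
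\end{abstract}

\begin{keyword}
Adaptive control, funnel control, infinite-dimensional systems, well-posed systems, BIBO stability.
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{Sec:Intro}

We investigate how much stability of the internal dynamics is needed for funnel control when these dynamics are governed by a partial differential equation (PDE). The customary requirement is \emph{bounded-input, bounded-output (BIBO)} stability. We replace it by $L^2$-estimates over time windows of unit length, and we determine the polynomial growth of the coupling for which this is possible.

Funnel control goes back to Ilchmann, Ryan and Sangwin~\cite{IRS02}. Controllers for arbitrary relative degree were given in~\cite{BLR18,BIR21}, and~\cite{BIR25} is a recent survey. In these feasibility theorems the internal dynamics are represented by an operator which maps bounded signals to bounded signals. Berger, Puche and Schwenninger~\cite[Thm.~3.3]{BPS20} verified the required operator properties for a class of linear PDEs with unbounded control and observation operators. They assume a regular, well-posed and BIBO stable system with a bounded semigroup and an initial state in the domain of the generator. Their class covers systems in the Byrnes--Isidori form of~\cite{IST16} and a moving water tank~\cite{BPS22}. As a problem for future research they name nonlinear PDEs with unbounded observation.

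Semilinear internal dynamics were subsequently treated in~\cite{HWD23} and, with unbounded operators, by Hastir, Hosfeld, Schwenninger and Wierzba~\cite{HHSW23}. Both papers proceed by establishing BIBO stability. This property is restrictive. For linear systems with finitely many inputs and outputs it holds exactly when the impulse response is a measure of bounded total variation, and it does not follow from exponential stability; see~\cite{SWZ24} and the recent paper~\cite{AW26}. Moreover, the hypotheses of the main theorem of~\cite{HHSW23} exclude unbounded observation operators when the semigroup is a group, cf.~\cite[Rem.~3.2]{HHSW23}. A separate line of work~\cite{PRS21,GHPR25,HR26} needs no relative degree and relies instead on passivity of a linear plant.

Here we prove feasibility for the unchanged controller of~\cite{BLR18} and a system class which contains that of~\cite{BPS20}. The drift may additionally depend on two kinds of internal signals, neither of which has to be bounded, even locally:
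\begin{itemize}
\item With growth of any order $\kappa<6$, on the output of a well-posed linear system with initial state in the domain of the generator. The system has to be exponentially stable or, more generally, to have a bounded semigroup and a finite gain in the uniformly local $L^2$-norm.
\item With linear growth, on the output of a well-posed semilinear system with arbitrary initial state. This system only has to be bounded-input, bounded-state stable.
\end{itemize}
The high-frequency gain may depend on these signals too, provided it is bounded and positive definite uniformly in them. No regularity, BIBO stability or passivity of these PDEs is assumed. Both growth conditions are sharp for this controller. We do not address the extensions of~\cite{BIR21} to unknown control directions and non-affine inputs.

The feasibility theorem is proved in Section~\ref{Sec:FunCon} for abstract operators. In Section~\ref{Sec:Op} we verify its hypotheses for linear and semilinear PDEs. Section~\ref{Sec:Sharp} contains the counterexamples, and Section~\ref{Sec:Concl} concludes.

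\subsection{Nomenclature and basic concepts}

We write $\Rp=[0,\infty)$, $\N_0=\N\cup\{0\}$, $|I|$ for the length of an interval $I$ and $\one_I$ for its indicator function. The symbols $L^p$, $L^p_\loc$, $W^{k,p}$ and $\cC^k$ have their usual meaning. For a measurable function $g$ whose domain contains $\Rp$, $p\in[1,\infty)$ and $\tau\in(0,1]$, we set
\[
 \|g\|_{S^p}:=\sup_{t\ge0}\|g\|_{L^p([t,t+1])},\qquad
 \mu(g,\tau):=\sup_{0<s\le\tau}\|g(\cdot+s)-g\|_{S^2}.
\]
The first quantity is the \emph{Stepanov norm}. When it is applied to a function on $[0,\omega)$, that function is extended by zero. We have $\mu(g,\tau)\le2\|g\|_{S^2}$. If $g$ is locally absolutely continuous, then
\begin{equation}\label{eq:BV}
 \mu(g,\tau)\le\sqrt\tau\,\|\dot g\|_{L^1(\Rp)},
\end{equation}
because $g(\cdot+s)-g$ has supremum norm at most $\|\dot g\|_{L^1}$ and $L^1$-norm at most $s\|\dot g\|_{L^1}$.

We use the following facts on \emph{well-posed linear systems}, see~\cite{Sta05,TW14}. Such a system has a real Hilbert state space $X$, a $\cC_0$-semigroup $(T_A(t))_{t\ge0}$ with generator $A$, possibly unbounded control and observation operators $B$ and $C$, and a transfer function $H$. An initial state $x^0\in X$ and an input $\zeta\in L^2_\loc(\Rp;\R^\ell)$ determine a continuous state and an output in $L^2_\loc(\Rp;\R^n)$,
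\[
 x(t)=T_A(t)x^0+\fB_t\zeta,\qquad z=\fC x^0+\fD\zeta .
\]
We also admit a distributed input $\chi\in L^2_\loc(\Rp;X)$, so that $\dot x=Ax+B\zeta+\chi$. It adds $\int_0^tT_A(t-s)\chi(s)\dd s$ to the state and $\int_0^\infty(\fC\chi(s))(\cdot-s)\dd s$ to the output, where $\fC\chi(s)$ is taken to be zero at negative times. The map $(x^0,\zeta,\chi)\mapsto(x,z)$ is linear, causal and time-invariant. There are constants $c_t$, non-decreasing in $t$, such that
\begin{equation}\label{eq:WP}
 \sup_{s\in[0,t]}\|x(s)\|+\|z\|_{L^2([0,t])}\le c_t\big(\|x^0\|+\|\zeta\|_{L^2([0,t])}+\|\chi\|_{L^2([0,t])}\big).
\end{equation}
The system is \emph{regular} if $H(s)$ has a limit as $s\to+\infty$. It is \emph{BIBO stable} if $\fD$ is bounded with respect to the $L^\infty$-norms. By~\cite[Thms.~3.4 and~3.5]{SWZ24}, this holds if, and only if, $\fD$ is the convolution with a measure of bounded total variation. We call the system \emph{$S^2$-stable} if $\fD$ is bounded with respect to the $S^2$-norms.

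\subsection{System class}\label{Ssec:Class}

Let $r,m\in\N$, $h\ge0$ and $\ell=rm$. With $\zeta=(y,\dot y,\ldots,y^{(r-1)})$, the systems under consideration are
\begin{equation}\label{eq:sys}
\begin{aligned}
 y^{(r)}(t)&=f\big(d(t),T(\zeta)(t),V(\zeta)(t),Z(\zeta)(t)\big)\\
 &\quad+\Gamma\big(d(t),T(\zeta)(t),V(\zeta)(t),Z(\zeta)(t)\big)\,u(t),\\
 y|_{[-h,0]}&=y^0\in\cC^{r-1}([-h,0];\R^m).
\end{aligned}
\end{equation}
For $h=0$ the initial condition prescribes $\zeta(0)$. The operators $T$, $V$ and $Z$ are defined on $\cC_h:=\cC([-h,\infty);\R^\ell)$. An operator on $\cC_h$ is \emph{causal} if, for every $t\ge0$, arguments which agree on $[-h,t)$ have images which agree almost everywhere on $[0,t)$. A causal operator can thus be applied to functions defined only on some $[-h,\omega)$.

The operator $T$ is of the type used in~\cite{BPS20}, and we keep the label from there.
\begin{itemize}
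\item[(N4)] $T:\cC_h\to L^\infty_\loc(\Rp;\R^{n_T})$ is causal and maps uniformly bounded sets to bounded subsets of $L^\infty$. For every $t\ge0$ and $\xi\in\cC([-h,t];\R^\ell)$ there are $\tau,\delta,c>0$ such that
\[
 \|T(\zeta_1)-T(\zeta_2)\|_{L^\infty([t,t+\tau])}\le c\,\|\zeta_1-\zeta_2\|_{L^\infty([t,t+\tau])}
\]
for all extensions $\zeta_1,\zeta_2\in\cC_h$ of $\xi$ with $\|\zeta_i(s)-\xi(t)\|<\delta$ on $[t,t+\tau]$.
\end{itemize}
For the other two operators we introduce new classes. An operator $V:\cC_h\to L^2_\loc(\Rp;\R^n)$, $n\in\N$, belongs to $\cV$ if it is causal and satisfies the following conditions.
\begin{itemize}
\item[(V1)] If $\zeta$ is bounded and $\zeta_j\to\zeta$ uniformly, then $V(\zeta_j)\to V(\zeta)$ in $L^2_\loc$.
\item[(V2)] For every $\rho>0$ there is $c>0$ such that $\|\zeta\|_\infty\le\rho$ implies $\|V(\zeta)\|_{S^2}\le c$.
\end{itemize}
The class $\cZ$ consists of those $Z\in\cV$ which in addition satisfy:
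\begin{itemize}
\item[(V3)] For every $\rho>0$ there is $c>0$ such that $\|\zeta\|_\infty\le\rho$ implies
\[
 \mu\big(Z(\zeta),\tau\big)\le c\big(\sqrt\tau+\mu(\zeta,\tau)\big)\quad\text{for all }\tau\in(0,1].
\]
\end{itemize}
Given $\kappa\ge1$, our assumptions on~\eqref{eq:sys} are as follows.
\begin{itemize}
\item[(A1)] $d\in L^\infty(\Rp;\R^{n_d})$.
\item[(A2)] $f$ is continuous with values in $\R^m$. For every compact $\mathcal K\subseteq\R^{n_d}\times\R^{n_T}$ there is $c>0$ such that, for all $(d,\eta)\in\mathcal K$ and all $v,z$,
\[
 \|f(d,\eta,v,z)\|\le c\big(1+\|v\|+\|z\|^\kappa\big).
\]
\item[(A3)] $\Gamma$ is continuous with values in $\R^{m\times m}$. For every such $\mathcal K$ there are $c,\gamma>0$ such that $\|\Gamma\|\le c$ and $\Gamma+\Gamma^\top\ge2\gamma I$ at all points $(d,\eta,v,z)$ with $(d,\eta)\in\mathcal K$.
\item[(A4)] $T$ satisfies (N4), $V\in\cV$ and $Z\in\cZ$.
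\end{itemize}
If $f$ and $\Gamma$ do not depend on $(v,z)$, then (A2) and (A3) reduce to continuity and $\Gamma+\Gamma^\top>0$. This is the system class of~\cite{BPS20}. Unbounded disturbances with finite $S^2$-norm are included as constant operators $V$.

\subsection{Control objective}

For $j\in\N$, let $\Phi_j$ be the set of all $\varphi\in\cC^j(\Rp;\R)$ which are bounded together with their first $j$ derivatives, are positive on $(0,\infty)$, and satisfy $\liminf_{t\to\infty}\varphi(t)>0$. Given $\varphi\in\Phi_r$ and a reference signal $\yref\in W^{r,\infty}(\Rp;\R^m)$, the error $e=y-\yref$ is to satisfy $\varphi(t)\|e(t)\|<1$ for all $t\ge0$. The feedback may use only $t$ and $e(t),\ldots,e^{(r-1)}(t)$. These error signals and the input must stay bounded.

\section{Funnel control}\label{Sec:FunCon}

We use the controller of Berger, L\^e and Reis~\cite{BLR18}:
\begin{equation}\label{eq:con}
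\boxed{\begin{aligned}
 u&=-k_{r-1}e_{r-1},\qquad e_0=e=y-\yref,\\
 e_{i+1}&=\dot e_i+k_ie_i,\qquad i=0,\ldots,r-2,\\
 k_i&=\big(1-\varphi_i^2\|e_i\|^2\big)^{-1},\qquad\varphi_i\in\Phi_{r-i},\quad i=0,\ldots,r-1.
\end{aligned}}
\end{equation}
As in~\cite{BLR18}, the derivatives in~\eqref{eq:con} can be eliminated. For $j\le r-2$ we have
\[
 \dot k_j=2k_j^2\big(\varphi_j\dot\varphi_j\|e_j\|^2+\varphi_j^2\langle e_j,e_{j+1}-k_je_j\rangle\big).
\]
Induction with $P_0=0$, $R_i=\dot P_i$ and $P_{i+1}=R_i+k_ie_i$ therefore gives
\begin{equation}\label{eq:PR}
 e_i=e^{(i)}+P_i,\qquad\dot e_i=e^{(i+1)}+R_i,\qquad i=0,\ldots,r-1.
\end{equation}
Here $P_i$ is a polynomial in $e,\ldots,e^{(i-1)}$ and in $k_j,\varphi_j,\ldots,\varphi_j^{(i-j-1)}$ for $j<i$. Likewise, $R_i$ is a polynomial in $e,\ldots,e^{(i)}$ and in $k_j,\varphi_j,\ldots,\varphi_j^{(i-j)}$ for $j<i$. Hence the successive conditions $\varphi_i(t)\|e_i\|<1$, $i=0,\ldots,r-1$, define a relatively open set $\Omega\subseteq\Rp\times\R^\ell$ of points $(t,\zeta)$, on which $u$ is a continuous function.

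A \emph{solution} of~\eqref{eq:sys},~\eqref{eq:con} is a function $y\in\cC^{r-1}([-h,\omega);\R^m)$, $0<\omega\le\infty$, with the following properties: it satisfies the initial condition, $\zeta$ is locally absolutely continuous on $[0,\omega)$ with $(t,\zeta(t))\in\Omega$, and the closed-loop equation holds almost everywhere. A solution without a proper extension is \emph{maximal}. Our main result is the following.

\begin{Thm}\label{Thm:main}
Let~\eqref{eq:sys} satisfy (A1)--(A4) with $1\le\kappa<6$. Let $\yref\in W^{r,\infty}(\Rp;\R^m)$, and assume that $\varphi_i\in\Phi_{r-i}$ and $\varphi_i(0)\|e_i(0)\|<1$ for $i=0,\ldots,r-1$. Then~\eqref{eq:sys},~\eqref{eq:con} has a solution, and each solution has a maximal extension. For every maximal solution $y:[-h,\omega)\to\R^m$:
\begin{itemize}
\item[(i)] $\omega=\infty$;
\item[(ii)] $u$, $k_0,\ldots,k_{r-1}$ and $y,\ldots,y^{(r-1)}$ are bounded;
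\item[(iii)] there is $\varepsilon>0$ with $\|e_i(t)\|\le\varphi_i(t)^{-1}-\varepsilon$ for all $t>0$ and $i=0,\ldots,r-1$;
\item[(iv)] $\|Z(\zeta)\|_{S^p}<\infty$ for every $p\in[1,\infty)$.
\end{itemize}
\end{Thm}

The proof rests on three auxiliary results. The first concerns the gain under unbounded forcing. Its second part uses a logarithmic barrier function, a device known from constrained control~\cite{TGT09}. Square integrable forcing of an equation with the same singularity also occurs for Loewner evolutions with finite energy drivers~\cite{FS17}.

\begin{Lem}\label{Lem:gain}
Let $\varphi\in\Phi_1$, and let $e:[0,\omega)\to\R^m$ be bounded and locally absolutely continuous with $\varphi\|e\|<1$. Set $k=(1-\varphi^2\|e\|^2)^{-1}$. Suppose that, almost everywhere,
\[
 \dot e(t)=-k(t)\Gamma(t)e(t)+w(t),\qquad\Gamma(t)+\Gamma(t)^\top\ge2\gamma I,
\]
where $\gamma>0$ and $w$ is locally integrable.
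\begin{itemize}
\item[(i)] There is $c>0$ such that $\int_Ik\le c\big(\sqrt{|I|}+\int_I\|w\|\big)$ for all compact intervals $I\subseteq[0,\omega)$ with $|I|\le1$.
\item[(ii)] If $\|w\|_{S^2}<\infty$, then $k$ is bounded.
\end{itemize}
\end{Lem}

\begin{proof}
Put $\delta=1/k\in(0,1]$. Since $k\varphi^2\|e\|^2=k-1$, we have
\begin{equation}\label{eq:delta}
 \dot\delta=2k\varphi^2\langle e,\Gamma e\rangle-2\varphi\dot\varphi\|e\|^2-2\varphi^2\langle e,w\rangle\ge2\gamma k-W,
\end{equation}
where $W=c_0(1+\|w\|)$ and $c_0=2\gamma+2\|\dot\varphi\|_\infty\|e\|_\infty+2\|\varphi\|_\infty$.

For $\varepsilon>0$, the function $\min\{\delta,\varepsilon\}$ takes values in $[0,\varepsilon]$. Almost everywhere, its derivative equals $\dot\delta$ on $\{\delta<\varepsilon\}$ and zero elsewhere. By~\eqref{eq:delta},
\[
 2\gamma\int_{I\cap\{\delta<\varepsilon\}}k\le\varepsilon+\int_IW .
\]
The integral of $k$ over the rest of $I$ is at most $|I|/\varepsilon$. The choice $\varepsilon=\sqrt{|I|}$ proves (i).

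Again by~\eqref{eq:delta},
\[
 \frac{\mathrm d}{\mathrm dt}\log k=-k\dot\delta\le-2\gamma k^2+kW\le-\gamma k^2+\frac{W^2}{4\gamma}\le-\gamma\log k+\frac{W^2}{4\gamma}.
\]
Thus $\log k(t)\le\log k(0)+\|W\|_{S^2}^2/\big(4\gamma(1-\mathrm e^{-\gamma})\big)$, which proves (ii).
\end{proof}

The second result is a localized form of the classical embedding of Besov spaces into $L^p$, for which we include a proof. For $J=[l,l+1)$ with $l\in\N_0$, let $\cI_n(J)$ be the partition of $J$ into $2^n$ half-open intervals of equal length. We write $g_I$ for the mean of $g$ over $I$.

\begin{Lem}\label{Lem:emb}
Let $\|g\|_{S^2}<\infty$ and $2\le p<\infty$, and set
\[
 \Sigma_p(g):=\sum_{j=0}^\infty2^{j(1/2-1/p)}\mu(g,2^{-j}).
\]
Then, for all $J$ as above and $n\in\N_0$,
\[
 \sum_{I\in\cI_n(J)}\|g-g_I\|_{L^p(I)}^2\le4\Sigma_p(g)^2,\qquad\|g\|_{S^p}\le2\|g\|_{S^2}+4\Sigma_p(g).
\]
\end{Lem}

\begin{proof}
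Let $E_j$ be the orthogonal projection in $L^2(J)$ onto the functions which are constant on each interval of $\cI_j(J)$. Then
\begin{align*}
 \|g-E_jg\|_{L^2(J)}^2&=\sum_{I\in\cI_j(J)}\frac1{2|I|}\int_I\int_I\|g(t)-g(t')\|^2\dd t\dd t'\\
 &\le2^j\int_0^{2^{-j}}\!\!\int_J\|g(t+s)-g(t)\|^2\dd t\dd s\le\mu(g,2^{-j})^2 .
\end{align*}
Hence $D_j:=E_{j+1}(g-E_jg)$ satisfies $\|D_j\|_{L^2(J)}\le\mu(g,2^{-j})$. Since $D_j$ is a step function with steps of length $2^{-j-1}$,
\[
 \|D_j\|_{L^p(I)}\le2^{(j+1)(1/2-1/p)}\|D_j\|_{L^2(I)},\qquad I\in\cI_n(J),\ j\ge n.
\]
Now $g-E_ng=\sum_{j\ge n}D_j$ almost everywhere, so Minkowski's inequality gives the first estimate. The second follows from the case $n=0$, as two of the intervals $J$ cover any window $[t,t+1]$.
\end{proof}

The third result is the central estimate, and the only place where $\kappa<6$ is needed. Its bound does not depend on $\|\dot\zeta\|_{L^1}$.

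\begin{Prop}\label{Prop:apriori}
Let $1\le\kappa<6$ and $\rho>0$. Let $\zeta:\Rp\to\R^\ell$ be locally absolutely continuous with $\dot\zeta\in L^1(\Rp;\R^\ell)$, and let $z:\Rp\to\R^n$ be measurable. Assume that $\|\zeta\|_\infty\le\rho$, $\|z\|_{S^2}\le\rho$ and
\begin{align}
 \mu(z,\tau)&\le\rho\big(\sqrt\tau+\mu(\zeta,\tau)\big)&&\text{for all }\tau\in(0,1],\label{eq:H1}\\
 \int_I\|\dot\zeta\|&\le\rho\Big(\sqrt{|I|}+\int_I\|z\|^\kappa\Big)&&\text{for all intervals }I\subseteq\Rp,\ |I|\le1.\label{eq:H2}
\end{align}
Then, for every $p\in(2,\infty)$, the norm $\|z\|_{S^p}$ is bounded by a constant depending only on $\rho$, $\kappa$ and $p$.
\end{Prop}

\begin{proof}
Increasing $\kappa$ preserves~\eqref{eq:H2} if $\rho$ is doubled, so we may assume $4\le\kappa<6$. Below, $c$ denotes constants which depend only on $\rho$, $\kappa$ and the exponents involved. Define
\[
 Q:=1+\sup_{0<\tau\le1}\tau^{-2/3}\mu(\zeta,\tau)^2,
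\]
which is finite by~\eqref{eq:BV}. By~\eqref{eq:H1}, $\mu(z,\tau)\le c\sqrt Q\,\tau^{1/3}$. Since $1/2-1/\kappa<1/3$, it follows that
\begin{equation}\label{eq:SigmaQ}
 \Sigma_\kappa(z)\le c\sqrt Q .
\end{equation}

\emph{Step 1}: We prove that, for $q\in[2,\kappa]$ and $\tau\in(0,1]$,
\begin{equation}\label{eq:key}
 \mu(\zeta,\tau)^2\le c\big(\min\{1,\tau Q\}+\tau^{q/\kappa}\|z\|_{S^q}^q\big).
\end{equation}
Choose $j\in\N_0$ such that $\lambda:=2^{-j}\in[\tau,2\tau)$. For $I\in\cI_j(J)$ set
\[
 o_I=\sup_{t,t'\in I}\|\zeta(t)-\zeta(t')\|,\qquad\alpha_I=\|z-z_I\|_{L^\kappa(I)},\qquad\beta_I=\lambda^{1/\kappa}\|z_I\| .
\]
We have $o_I\le2\rho$, and~\eqref{eq:H2} gives $o_I\le\rho\big(\sqrt\lambda+(\alpha_I+\beta_I)^\kappa\big)$. Together these bounds yield
\[
 o_I^2\le c\big(\lambda+\min\{1,\alpha_I\}^{2\kappa}+\min\{1,\beta_I\}^{2\kappa}\big)\le c\big(\lambda+\alpha_I^2+\beta_I^q\big).
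\]
We sum over $I\in\cI_j(J)$. Lemma~\ref{Lem:emb} and~\eqref{eq:SigmaQ} give $\sum_I\alpha_I^2\le cQ$, and Jensen's inequality gives $\lambda\sum_I\beta_I^q\le\lambda^{q/\kappa}\|z\|_{S^q}^q$. If $t\in I$ and $0<s\le\tau$, then $\|\zeta(t+s)-\zeta(t)\|\le o_I+o_{I+\lambda}$. Therefore
\[
 \mu(\zeta,\tau)^2\le c\lambda\sup_J\sum_{I\in\cI_j(J)}o_I^2\le c\big(\tau Q+\tau^{q/\kappa}\|z\|_{S^q}^q\big).
\]
As $\mu(\zeta,\tau)\le2\rho$, this proves~\eqref{eq:key}.

\emph{Step 2}: Let $q\in[2,\kappa]$ and $p\in(2,\infty)$ satisfy $1-2/p<q/\kappa$. We prove the implication
\begin{equation}\label{eq:boot}
 \|z\|_{S^q}^q\le cQ^{q/\kappa}\quad\Longrightarrow\quad\|z\|_{S^p}^p\le cQ^{p/2-1}.
\end{equation}
Put $\nu=q/(2\kappa)$ and $\sigma=1/2-1/p$, so that $0<\sigma<\nu\le1/2$. The premise and~\eqref{eq:key} give $\mu(\zeta,\tau)\le c(\tau Q)^\nu$. With~\eqref{eq:H1} and $\mu(z,\tau)\le2\rho$ we obtain $\mu(z,\tau)\le c\min\{1,\tau Q\}^\nu$. Hence
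\[
 \Sigma_p(z)\le c\sum_{1\le2^j\le Q}2^{j\sigma}+cQ^\nu\sum_{2^j>Q}2^{j(\sigma-\nu)}\le cQ^\sigma .
\]
Since $p\sigma=p/2-1$, Lemma~\ref{Lem:emb} proves~\eqref{eq:boot}.

\emph{Step 3}: We bound $Q$. The premise of~\eqref{eq:boot} holds for $q=2$. Since $1/3<2/\kappa$, we may take $p=3$ and find
\[
 \|z\|_{S^3}^3\le cQ^{1/2}\le cQ^{3/\kappa}.
\]
So the premise holds for $q=3$. Now take $p=2\kappa/3\in(2,4)$, for which $1-2/p<1/2<3/\kappa$. This gives $\|z\|_{S^p}^p\le cQ^{\kappa/3-1}$. Inserting this into~\eqref{eq:key} with $q=2\kappa/3$, we obtain
\[
 \mu(\zeta,\tau)^2\le c\,\tau^{2/3}\big(Q^{2/3}+Q^{\kappa/3-1}\big),\qquad\text{hence}\qquad Q\le c\big(Q^{2/3}+Q^{\kappa/3-1}\big).
\]
Both exponents are less than one and $Q$ is finite, so $Q\le c$.

By~\eqref{eq:SigmaQ} and Lemma~\ref{Lem:emb} we now have $\|z\|_{S^\kappa}\le c$. Thus~\eqref{eq:boot} applies with $q=\kappa$ and every $p\in(2,\infty)$, which completes the proof.
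\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
We write the closed-loop system in first-order form $\dot\zeta=G(\zeta)$. The last block of $G(\zeta)$ is the right-hand side of~\eqref{eq:sys}, with $u$ given by~\eqref{eq:con}.

\emph{Step 1}: We prove local existence. Let $t_1\ge0$, and let $\xi\in\cC([-h,t_1];\R^\ell)$ be absolutely continuous on $[0,t_1]$ with $(t_1,\xi(t_1))\in\Omega$. Choose $\tau_0,\delta\in(0,1]$ smaller than the corresponding constants in (N4), and such that $\Omega$ contains all $(t,\eta)$ with $t_1\le t\le t_1+\tau_0$ and $\|\eta-\xi(t_1)\|\le\delta$. Let $\cM$ be the set of extensions $\zeta\in\cC_h$ of $\xi$ which are locally absolutely continuous on $\Rp$ and satisfy $\int_{t_1}^\infty\|\dot\zeta\|\le\delta$.

By~\eqref{eq:BV} and (V3), $\mu(Z(\zeta),\tau)\le c\sqrt\tau$ uniformly on $\cM$. Hence $\|Z(\zeta)\|_{S^{2\kappa}}$ is bounded on $\cM$, by (V2) and Lemma~\ref{Lem:emb}. In view of (A1)--(A4), there is $R>0$ such that
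\[
 \|G(\zeta)\|_{L^2([t_1,t_1+\tau_0])}\le R\quad\text{for all }\zeta\in\cM .
\]
Choose $\tau\in(0,\tau_0]$ with $R\sqrt\tau\le\delta$. Let $\cM_0$ consist of those $\zeta\in\cM$ which are constant on $[t_1+\tau,\infty)$ and satisfy $\|\dot\zeta\|_{L^2([t_1,t_1+\tau])}\le R$. This set is non-empty and convex, and it is compact in the supremum norm by the Arzel\`a--Ascoli theorem. Let $\Lambda(\zeta)$ be the extension of $\xi$ given by
\[
 \Lambda(\zeta)(t)=\xi(t_1)+\int_{t_1}^{\min\{t,t_1+\tau\}}G(\zeta)(s)\dd s,\qquad t\ge t_1 .
\]
Then $\Lambda(\cM_0)\subseteq\cM_0$. If $\zeta_j\to\zeta$ in $\cM_0$, then $G(\zeta_j)\to G(\zeta)$ in measure on $[t_1,t_1+\tau]$, by (N4), (V1) and continuity of $f$, $\Gamma$ and the feedback. The sequence is bounded in $L^2$, so it converges in $L^1$. Thus $\Lambda$ is continuous, and it has a fixed point by Schauder's theorem.

For $t_1=0$ this gives a solution. Zorn's lemma provides maximal extensions. From now on, $y:[-h,\omega)\to\R^m$ is a maximal solution.

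\emph{Step 2}: We bound $k_0,\ldots,k_{r-2}$ and $\zeta$, following the scheme of~\cite{BLR18}. Fix $t_0\in(0,\omega)$. Each $e_i$ is continuous on $[0,t_0]$, and $\varphi_i$ has a positive lower bound on $[t_0,\infty)$. So all $e_i$ are bounded on $[0,\omega)$. For $i\le r-2$, Lemma~\ref{Lem:gain}(ii) applied to $\dot e_i=-k_ie_i+e_{i+1}$ shows that $k_i$ is bounded. By~\eqref{eq:PR} and induction, $e,\ldots,e^{(r-1)}$ are bounded. Hence so are $\zeta$ and $R_{r-1}$.

\emph{Step 3}: We bound $k:=k_{r-1}$. For $t^*\in(0,\omega)$ define $\zeta^*(t)=\zeta(\min\{t,t^*\})$ and $z^*=Z(\zeta^*)$. In this step, all constants are independent of $t^*$. The functions $\zeta^*\in\cC_h$ are uniformly bounded. By causality, $T(\zeta)$ is therefore essentially bounded on $[0,\omega)$, the function $v:=V(\zeta)$ has finite $S^2$-norm, and $z:=Z(\zeta)$ agrees with $z^*$ on $[0,t^*)$.

With $f$ and $\Gamma$ evaluated along the solution,~\eqref{eq:PR} gives
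\[
 \dot e_{r-1}=-k\Gamma e_{r-1}+w,\qquad w:=f+R_{r-1}-\yref^{(r)}.
\]
By (A3), $\Gamma$ is essentially bounded and $\Gamma+\Gamma^\top\ge2\gamma I$ for some $\gamma>0$. In particular, $w$ is locally integrable. By (A2) and $k\ge1$,
\begin{equation}\label{eq:w}
 \|w\|\le c\big(1+\|v\|+\|z\|^\kappa\big),\qquad\|\dot\zeta\|\le c\big(k+\|w\|\big).
\end{equation}
For $|I|\le1$ we have $\int_I\|v\|\le\sqrt{|I|}\,\|v\|_{S^2}$. Thus~\eqref{eq:w} and Lemma~\ref{Lem:gain}(i), applied on $I\cap[0,t^*]$, show that
\[
 \int_I\|\dot\zeta^*\|\le c\Big(\sqrt{|I|}+\int_I\|z^*\|^\kappa\Big)
\]
for all intervals $I\subseteq\Rp$ with $|I|\le1$. Moreover, $\dot\zeta^*$ is integrable on $\Rp$. By (V2) and (V3), the pair $(\zeta^*,z^*)$ satisfies all hypotheses of Proposition~\ref{Prop:apriori}, with $\rho$ independent of $t^*$. Letting $t^*\uparrow\omega$, we obtain $\|z\|_{S^p}<\infty$ for every $p<\infty$. For $p=2\kappa$, this and~\eqref{eq:w} give $\|w\|_{S^2}<\infty$. By Lemma~\ref{Lem:gain}(ii), $k$ is bounded, and hence so is $u$.

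\emph{Step 4}: We prove $\omega=\infty$. Since all gains are bounded, there is $\theta<1$ with $\varphi_i\|e_i\|\le\theta$ on $[0,\omega)$ for all $i$. Suppose that $\omega<\infty$. Then $\dot\zeta\in L^2([0,\omega);\R^\ell)$ by~\eqref{eq:w}, so $\zeta$ has an absolutely continuous extension to $[0,\omega]$. Passing to the limit in $\varphi_i\|e_i\|\le\theta$, successively in $i$, shows that $(\omega,\zeta(\omega))\in\Omega$. Step~1 with $t_1=\omega$ now extends the solution, contrary to maximality.

This proves (i), (ii) and (iv). Statement (iii) holds with $\varepsilon=(1-\theta)/\max_i\|\varphi_i\|_\infty$.
\end{proof}

The next example shows that a standard boundary control system can fail to be BIBO stable. It motivates the operator class of Section~\ref{Sec:Op}.

\begin{Ex}\label{Ex:Schr}
Identify $\C$ with $\R^2$, and consider an integrator with cubic coupling to a damped Schr\"odinger equation on $X=L^2([0,\pi];\C)$:
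\begin{equation}\label{eq:Schr}
\begin{aligned}
 \dot y(t)&=|z(t)|^2z(t)+u(t),\qquad z(t)=x(t,0),\\
 \partial_tx&=\mathrm i\,\partial_\xi^2x-x,\qquad\partial_\xi x(t,0)=y(t),\qquad\partial_\xi x(t,\pi)=0.
\end{aligned}
\end{equation}
The coefficients $x_n=\int_0^\pi x\cos(n\xi)\dd\xi$ obey $\dot x_n=-(1+\mathrm in^2)x_n-\mathrm iy$, and $z=\pi^{-1}\sum_{n\in\mathbb Z}x_{|n|}$. Thus $\|T_A(t)\|=\mathrm e^{-t}$. The control and observation operators are admissible, since the functions $\mathrm e^{-\mathrm in^2t}$, $n\in\N_0$, are orthogonal on $[0,2\pi]$. The transfer function is
\[
 H(s)=-\frac{\mathrm i}\pi\sum_{n\in\mathbb Z}\frac1{s+1+\mathrm in^2}.
\]
It is bounded on the right half-plane, where $|s+1+\mathrm in^2|\ge\max\{1,(|n|-|\operatorname{Im}s|^{1/2})^2\}$. So the PDE is well-posed and exponentially stable.

On $(0,\infty)$ its impulse response is $-\mathrm i\pi^{-1}\mathrm e^{-t}\vartheta(t)$, with the periodic distribution $\vartheta(t)=\sum_{n\in\mathbb Z}\mathrm e^{-\mathrm in^2t}$. The spectrum of $\vartheta$ is one-sided. If $\vartheta$ were a measure on the circle, it would be absolutely continuous by the theorem of F.~and M.~Riesz, and its Fourier coefficients would tend to zero. They do not. Hence the PDE is not BIBO stable, and~\cite[Thm.~3.3]{BPS20} does not apply.
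\end{Ex}

\section{A class of operators for funnel control}\label{Sec:Op}

We now identify PDEs whose solution operators belong to $\cV$ or $\cZ$.

\begin{Def}\label{Def:op}
Consider a well-posed linear system with input space $\R^\ell$ and output space $\R^n$, an initial state $x^0\in X$, and a map $\Theta:X\to X$ which is Lipschitz continuous on bounded sets. For $\zeta\in\cC_h$, let $x$ be the mild solution of
\begin{equation}\label{eq:PDE}
 \dot x(t)=Ax(t)+B\zeta(t)+\Theta(x(t)),\qquad x(0)=x^0,
\end{equation}
and let $z$ be the output corresponding to $(x^0,\zeta|_{\Rp},\Theta(x))$. We call $\zeta\mapsto z$ the \emph{output operator} of~\eqref{eq:PDE}, and we distinguish three types.
\begin{itemize}
\item[(W1)] For every $\rho>0$ there is $c>0$ such that, whenever $\|\zeta\|_\infty\le\rho$, the solution $x$ is global and $\|x\|_\infty\le c$.
\item[(W2)] $\Theta=0$, $x^0\in\cD(A)$, the semigroup is bounded, and the linear system is $S^2$-stable.
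\item[(W3)] $x^0\in\cD(A)$, $\|T_A(t)\|\le M\mathrm e^{-\alpha t}$ for some $M,\alpha>0$ and all $t\ge0$, and $\Theta$ has a global Lipschitz constant $L<\alpha/M$.
\end{itemize}
\end{Def}

\begin{Rem}\label{Rem:op}
Mild solutions of~\eqref{eq:PDE} exist locally and are unique, by the contraction principle. They are global under (W2) and (W3). Under (W1) they are global for unbounded $\zeta$ as well, as one sees by stopping the input at a finite time.

A BIBO stable system is $S^2$-stable, by Minkowski's inequality for the convolution with a finite measure. So every linear system admitted in~\cite[Def.~3.1]{BPS20} is of type (W2). Every exponentially stable well-posed linear system is $S^2$-stable as well, by~\eqref{eq:incr} below. Such a system is of type (W1) for all $x^0\in X$, and of types (W2) and (W3) for $x^0\in\cD(A)$.
\end{Rem}

\begin{Thm}\label{Thm:op}
\begin{itemize}
\item[(i)] Under (W1), the output operator belongs to $\cV$. Moreover, $\zeta\mapsto S(x)$ satisfies (N4) for every map $S:X\to\R^{n_T}$ which is Lipschitz continuous on bounded sets.
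\item[(ii)] Under (W2) or (W3), the output operator belongs to $\cZ$.
\end{itemize}
\end{Thm}

\begin{proof}
In all cases, causality follows from uniqueness of mild solutions and causality of the linear system. By~\eqref{eq:WP} and time-invariance, every trajectory of the linear system satisfies
\begin{equation}\label{eq:window}
 \|z\|_{S^2}\le c_1\big(\|x\|_\infty+\|\zeta\|_{S^2}+\|\chi\|_{S^2}\big).
\end{equation}

\emph{Step 1}: Assume (W1). For inputs bounded by $\rho$, the states lie in a fixed ball, on which $\Theta$ and $S$ are bounded and Lipschitz continuous. This gives the boundedness property in (N4), and (V2) follows from~\eqref{eq:window} with $\chi=\Theta(x)$. Now let $\zeta_1,\zeta_2$ be bounded by $\rho$ on $[0,t]$. We apply~\eqref{eq:WP} to the difference of the two trajectories on each $[0,s]\subseteq[0,t]$, square, and use Gr\"onwall's lemma. The result is
\[
 \sup_{s\in[0,t]}\|x_1(s)-x_2(s)\|+\|z_1-z_2\|_{L^2([0,t])}\le c(t,\rho)\,\|\zeta_1-\zeta_2\|_{L^2([0,t])}.
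\]
This implies (V1) and the Lipschitz property in (N4).

\emph{Step 2}: Assume (W2). By~\eqref{eq:window} and boundedness of the semigroup, $\|\fC x\|_{S^2}\le c\|x\|$ for all $x\in X$. Together with $S^2$-stability, this gives (V1) and (V2). Let $0<s\le\tau\le1$. Since $x^0\in\cD(A)$,
\[
 \|(\fC x^0)(\cdot+s)-\fC x^0\|_{S^2}=\|\fC(T_A(s)x^0-x^0)\|_{S^2}\le cs\|Ax^0\| .
\]
Let $\zeta_s$ equal zero on $[0,s)$ and $\zeta(\cdot-s)$ on $[s,\infty)$. Time-invariance gives $(\fD\zeta_s)(\cdot+s)=\fD\zeta$. Therefore
\[
 \|(\fD\zeta)(\cdot+s)-\fD\zeta\|_{S^2}\le\|\fD(\zeta-\zeta_s)\|_{S^2}\le c\|\zeta-\zeta_s\|_{S^2}\le c\big(\sqrt s\,\|\zeta\|_\infty+\mu(\zeta,s)\big).
\]
Adding the two estimates proves (V3).

\emph{Step 3}: Assume (W3). Splitting the input into pieces of unit length and using exponential stability, we find $\|\fB_t\zeta\|\le c\|\zeta\|_{S^2}$ for all $t\ge0$. The variation of constants formula gives
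\[
 \sup_{s\in[0,t]}\|x(s)\|\le M\|x^0\|+c\|\zeta\|_{S^2}+\frac M\alpha\Big(\|\Theta(0)\|+L\sup_{s\in[0,t]}\|x(s)\|\Big).
\]
As $ML<\alpha$, condition (W1) holds, and the output operator belongs to $\cV$ by Step~1. The same argument applies to the difference of two trajectories with arbitrary initial states in $X$. Combined with~\eqref{eq:window}, it yields
\begin{equation}\label{eq:incr}
 \|x_1-x_2\|_\infty+\|z_1-z_2\|_{S^2}\le c\big(\|x_1(0)-x_2(0)\|+\|\zeta_1-\zeta_2\|_{S^2}\big).
\end{equation}
Let $\|\zeta\|_\infty\le\rho$ and $0<s\le1$. By~\eqref{eq:WP} and $x^0\in\cD(A)$,
\[
 \|x(s)-x^0\|\le Ms\|Ax^0\|+c_1\sqrt s\,\big(\rho+\|\Theta(x)\|_\infty\big)\le c(\rho)\sqrt s .
\]
Now (V3) follows from~\eqref{eq:incr}, applied to the trajectory $(\zeta,x,z)$ and its translate by $s$.
\end{proof}

Theorems~\ref{Thm:main} and~\ref{Thm:op} combine as follows.

\begin{Cor}\label{Cor}
In~\eqref{eq:sys}, let $T$ satisfy (N4), let $V$ be an output operator of type (W1), and let $Z$ be an output operator of type (W2) or (W3). If (A1)--(A3) hold with $\kappa<6$, then the conclusions of Theorem~\ref{Thm:main} hold for all references, funnel functions and initial values admitted there.
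\end{Cor}

We compare this with~\cite[Thm.~3.3]{BPS20}. The operators considered there have the form $F(\tilde T(\zeta),S(x),Cx)$. Each of them may be taken as $T$, so no growth condition is imposed on them. Now drop regularity from their definition, and weaken BIBO stability of $(A,B,C)$ to $S^2$-stability. The pair $(\tilde T(\zeta),S(x))$ can still be taken as $T$, the output $Cx$ is of type (W2), and $F$ can be absorbed into $f$ and $\Gamma$. Funnel control thus remains feasible if the composite functions satisfy (A2) and (A3) with $\kappa<6$.

In particular, Corollary~\ref{Cor} applies to~\eqref{eq:Schr} for all $x^0\in\cD(A)$. It still applies if the coupling is quintic, and if a nonlinearity with Lipschitz constant less than one is added to the PDE. For linear coupling, any bounded Lipschitz nonlinearity and any $x^0\in X$ are allowed, since (W1) then holds. Here $A$ generates a group and $C$ is unbounded, which is the situation excluded in~\cite[Rem.~3.2]{HHSW23}.

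\section{Sharpness of the growth conditions}\label{Sec:Sharp}

Neither growth condition in (A2) can be relaxed, even for linear internal dynamics whose free motion vanishes in finite time. We take $r=m=1$, $h=0$, $y(0)=0$, $\yref=0$ and $\varphi_0=1$. The controller~\eqref{eq:con} is then $u=-y/(1-y^2)$.

\begin{Thm}\label{Thm:sharp}
\begin{itemize}
\item[(i)] There exist $d\in L^\infty(\Rp;\R)$ and a regular well-posed linear system with nilpotent semigroup, initial state zero, scalar input $y$ and scalar output $z$, such that the closed-loop system for
\begin{equation}\label{eq:six}
 \dot y(t)=d(t)\big(1+z(t)^6\big)+u(t)
\end{equation}
has a unique maximal solution. This solution is global, but $\sup_{t\ge0}|y(t)|=1$ and $u$ is unbounded.
\item[(ii)] For every $\nu>1$ there exist a regular well-posed linear system with nilpotent semigroup and scalar output $v$, and an initial state $x^0\in X$, such that the closed-loop solution for $\dot y=|v|^\nu+u$ reaches the funnel boundary at $t=1$.
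\end{itemize}
\end{Thm}

For (i) we use matched filters, as in pulse compression, in two alternating stages. The first stage focuses $N$ pulses into one peak of height of order $\sqrt N$ and width of order $1/N$. During this peak,~\eqref{eq:six} permits slopes of order $N^3$, and hence a burst of about $N^2$ short pulses. The second stage turns the burst into $2N$ narrow peaks of height of order $\sqrt N$. These permit the edges of a new train of $N$ pulses. A large bound on $d$ allows $N$ to grow by a fixed factor in each cycle.

The filters are built from the Rudin--Shapiro sequence $(\epsilon_n)_{n\ge0}$ of signs $\pm1$, see~\cite{Rud59}. It satisfies
\begin{equation}\label{eq:RS}
 \Big|\sum_{n=0}^{L-1}\epsilon_n\mathrm e^{\mathrm in\omega}\Big|\le\sqrt{2L}\quad\text{for all }\omega\in\R\text{ and all powers }L\text{ of two}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Thm:sharp}]
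We write $(a\star p)(t)=\int_\R a(s)p(s+t)\dd s$ and $\hat a(\omega)=\int_\R a(s)\mathrm e^{-\mathrm i\omega s}\dd s$.

\emph{Step 1}: We define the building blocks. For $0<\theta\le1/8$ set
\[
 \psi=\one_{[0,1/2)}-\one_{[-1/4,0)}-\one_{[1/2,3/4)},\qquad\beta_\theta(t)=\frac1\theta\int_0^\theta\one_{[0,1/2]}(t-s)\dd s .
\]
The function $\psi$ has mean zero and total variation $6$, so $|\hat\psi(\omega)|\le6\min\{|\omega|,|\omega|^{-1}\}$. Its compactly supported primitive is bounded by $1/4$. The function $\beta_\theta$ is a trapezoid of height one with edges on $[0,\theta]$ and $[1/2,1/2+\theta]$. For a power $L$ of two and $\lambda>0$, define
\[
 a^{L,\lambda}(t)=\frac1{\lambda\sqrt L}\sum_{n=0}^{L-1}\epsilon_n\psi\Big(\frac t\lambda-n\Big),\qquad
 p^{L,\lambda,\theta}(t)=\sum_{n=0}^{L-1}\epsilon_n\beta_\theta\Big(\frac t\lambda-n\Big).
\]
By~\eqref{eq:RS}, the Fourier transform of $a^{L,\lambda}$ is bounded in modulus by $\sqrt2\,|\hat\psi(\lambda\omega)|$. Moreover,
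\begin{equation}\label{eq:peak}
 (a^{L,\lambda}\star p^{L,\lambda,\theta})(t)\ge\frac{\sqrt L}4\ \text{ for }0\le t\le\frac\lambda8,\qquad
 (a^{L,\lambda}\star p^{L,\lambda,\theta})(t)=0\ \text{ for }|t|\ge L\lambda .
\end{equation}
The second statement follows from the supports. For the first, note that $\beta_\theta(\cdot+t/\lambda)$ is an average of functions $\one_{[s,s+1/2]}$ with $|s|\le1/8$. These are supported inside $[-1/4,3/4)$, so only terms with equal index $n$ interact. Each has integral $1/2-2|s|\ge1/4$ against $\psi$.

\emph{Step 2}: We construct the two stages. For a power $N\ge2$ of two, let
\begin{align*}
 a_N&=a^{N,\,1/N},&p_N&=\tfrac12\,p^{N,\,1/N,\,1/(64N^2)},\\
 b_N&=\frac1{\sqrt{2N}}\sum_{n=0}^{2N-1}\epsilon_n\,a^{N^2,\,1/(8N^3)}\Big(\cdot+\frac n{2N}\Big),&q_N&=\Big(1-\frac1N\Big)\,p^{N^2,\,1/(8N^3),\,1/8},
\end{align*}
and define the sets
\[
 I_N=\Big[0,\frac1{8N}\Big],\qquad U_N=\bigcup_{n=0}^{2N-1}\Big[\frac n{2N},\frac n{2N}+\frac1{64N^3}\Big].
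\]
The kernels $a_N$ and $b_N$ are supported in $[-1,1]$. The signal $p_N$ is supported in $[0,1]$, and $q_N$ is supported in $I_N$. Almost everywhere,
\begin{equation}\label{eq:slopes}
 |\dot p_N|\le32N^3\one_{U_N},\qquad|\dot q_N|\le64N^3\one_{I_N}.
\end{equation}
The function $b_N\star q_N$ is a sum of translates by $n/(2N)$, which have disjoint supports by~\eqref{eq:peak}. Since $(2N)^{-1/2}\cdot\frac12\cdot\frac N4\ge\sqrt N/12$, the lower bound in~\eqref{eq:peak} gives
\begin{equation}\label{eq:diag}
 |a_N\star p_N|\ge\frac{\sqrt N}8\ \text{ on }I_N,\qquad|b_N\star q_N|\ge\frac{\sqrt N}{12}\ \text{ on }U_N .
\end{equation}

\emph{Step 3}: We superpose different scales. Let $M\ge2$ be another power of two. The summands of $b_M$ have disjoint supports, so $\|a_M\|_\infty=M^{1/2}$ and $\|b_M\|_\infty\le8M^{3/2}$. The compactly supported primitives of $a_M$ and $b_M$ are bounded by $M^{-1/2}$ and $\frac12M^{-3/2}$, respectively. Furthermore,
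\[
 \|p_N\|_{L^1}\le1,\qquad\|\dot p_N\|_{L^1}=N,\qquad\|q_N\|_{L^1}\le\frac1{8N},\qquad\|\dot q_N\|_{L^1}\le2N^2 .
\]
Estimating once directly and once after integration by parts, we obtain
\begin{equation}\label{eq:cross}
 \|a_M\star p_N\|_\infty\le\sqrt N\min\Big\{\frac MN,\frac NM\Big\}^{1/2},\qquad
 \|b_M\star q_N\|_\infty\le\sqrt N\min\Big\{\frac MN,\frac NM\Big\}^{3/2}.
\end{equation}
Let $K=2^{12}$ and $N_j=K^j$, and set $a=\sum_{j\ge1}a_{N_j}$ and $b=\sum_{j\ge1}b_{N_j}$. The series of primitives converge uniformly. Hence $a$ and $b$ are distributional derivatives of continuous functions supported in $[-1,1]$, and their correlations with compactly supported Lipschitz functions may be computed termwise. By~\eqref{eq:cross}, the scales $M\ne N_j$ contribute at most $2\sqrt{N_j}/63<\sqrt{N_j}/24$ to $a\star p_{N_j}$ and to $b\star q_{N_j}$. With~\eqref{eq:diag},
\begin{equation}\label{eq:lower}
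 |a\star p_{N_j}|\ge\frac{\sqrt{N_j}}{24}\ \text{ on }I_{N_j},\qquad|b\star q_{N_j}|\ge\frac{\sqrt{N_j}}{24}\ \text{ on }U_{N_j}.
\end{equation}
By~\eqref{eq:RS} and Step~1,
\[
 |\hat a(\omega)|+|\hat b(\omega)|\le2\sum_{j\ge1}\Big(\big|\hat\psi(\omega/N_j)\big|+\big|\hat\psi\big(\omega/(8N_j^3)\big)\big|\Big).
\]
The right-hand side is bounded uniformly in $\omega$, by the estimate for $\hat\psi$ and geometric summation.

\emph{Step 4}: We define the internal dynamics. The distribution $\fh=a(3-\cdot)+b(6-\cdot)$ is supported in $[2,7]$ and has a bounded Fourier transform. Convolution with $\fh$ is therefore causal and bounded on $L^2(\R)$. We use its shift realization, cf.~\cite{Sal89}. On $X=L^2([0,8];\R)$, let $T_A$ be the left shift semigroup, which vanishes for $t\ge8$. With all functions extended by zero, set
\[
 (\fB_t\zeta)(\xi)=\big(\fh*(\one_{[0,t]}\zeta)\big)(t+\xi),\qquad\fC x^0=x^0,\qquad\fD\zeta=\fh*\zeta .
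\]
These operators are bounded on $L^2$. They define a time-invariant system, because $\fh*(\one_{[0,t]}\zeta)$ vanishes beyond $t+7$. So the system is well-posed. It is regular, since $\mathrm e^{2s}H(s)$ is bounded on the right half-plane. Formally, it is the transport equation
\[
 \partial_tx=\partial_\xi x+\fh(\xi)\zeta(t),\qquad x(t,8)=0,\qquad z(t)=x(t,0),
\]
as in~\cite[Ex.~2.2]{BPS20}, but with a distribution in place of a finite measure.

\emph{Step 5}: We construct the trajectory. Define
\[
 y(t)=\sum_{j\ge1}\big(p_{N_j}(t-9j)+q_{N_{j+1}}(t-9j-3)\big).
\]
The summands have disjoint supports. So $y$ is locally Lipschitz continuous, with $y(0)=0$, $|y|<1$ and $\sup|y|=1$. For $x^0=0$ the output is
\[
 z(t)=(a\star y)(t-3)+(b\star y)(t-6).
\]
The correlations of $a$ and $b$ with $p_N$ and $q_N$ are supported in $[-1,2]$. In $z$, the term $a\star p_{N_j}$ is translated by $9j+3$, and $b\star q_{N_{j+1}}$ by $9j+9$. The two mixed terms are translated by $9j+6$. Hence, for $s\in[0,1]$ and $j\ge1$,
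\begin{equation}\label{eq:z}
 z(9j+3+s)=(a\star p_{N_j})(s),\qquad z(9j+9+s)=(b\star q_{N_{j+1}})(s).
\end{equation}
We claim that there is $c>0$ such that, almost everywhere,
\begin{equation}\label{eq:claim}
 |\dot y|+\frac1{1-y^2}\le c\,(1+z^6).
\end{equation}
By~\eqref{eq:slopes},~\eqref{eq:lower} and~\eqref{eq:z}, there are three cases.
\begin{itemize}
\item On $9j+3+I_{N_{j+1}}$, $j\ge1$, the left-hand side is at most $65N_{j+1}^3=65K^3N_j^3$. Since $I_{N_{j+1}}\subseteq I_{N_j}$, we have $z^6\ge24^{-6}N_j^3$ there.
\item On $9j+U_{N_j}$, $j\ge2$, the left-hand side is at most $33N_j^3$, and again $z^6\ge24^{-6}N_j^3$.
\item At almost all other times, $|y|\le1/2$ and $|\dot y|\le32K^3$.
\end{itemize}
This proves~\eqref{eq:claim}. Consequently
\[
 d:=\frac{\dot y+y/(1-y^2)}{1+z^6}
\]
is essentially bounded, and $y$ is a global closed-loop solution for~\eqref{eq:six}. Since $\sup|y|=1$, the input $u=-y/(1-y^2)$ is unbounded.

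For any solution, $z$ on $[0,t+2]$ is determined by $y$ on $[0,t]$. As the feedback is locally Lipschitz continuous on $(-1,1)$, the method of steps gives uniqueness. This proves (i).

\emph{Step 6}: We prove (ii). Keep $X$, $T_A$ and $\fC$ from Step~4, and set $\fB_t=0$ and $\fD=0$. Then $v=x^0$. For $y(t)=1-\sqrt{1-t}$ on $[0,1)$ we have
\[
 0\le w(t):=\dot y(t)+\frac{y(t)}{1-y(t)^2}\le\frac32(1-t)^{-1/2}.
\]
Let $x^0=w^{1/\nu}$ on $[0,1)$ and $x^0=0$ on $[1,8]$. Then $x^0\in X$, because $\nu>1$. The function $y$ is the unique closed-loop solution on $[0,1)$, and $y(t)\to1$ as $t\uparrow1$.
\end{proof}

The output operator in Theorem~\ref{Thm:sharp}(i) is of types (W2) and (W3), and~\eqref{eq:six} satisfies (A1)--(A4) for every $\kappa\ge6$. Hence the conclusions of Theorem~\ref{Thm:main} hold for all systems with (A1)--(A4) \emph{if, and only if,} $\kappa<6$. The same is true within the class of Corollary~\ref{Cor}. The output operator in Theorem~\ref{Thm:sharp}(ii) is of type (W1), so $\|v\|$ in (A2) cannot be replaced by a higher power.

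\section{Conclusion}\label{Sec:Concl}

We have shown that the funnel controller~\eqref{eq:con} can achieve prescribed performance with bounded input although the internal dynamics are not BIBO stable. For exponentially stable well-posed linear internal dynamics and a high-frequency gain as in (A3), the admissible polynomial growth of the coupling is determined exactly. It is $\kappa<6$ for initial states in the domain of the generator, and at most linear for arbitrary initial states. Semilinear PDEs with unbounded observation are covered with linear growth under bounded-input, bounded-state stability, and with $\kappa<6$ under condition (W3).

The counterexamples concern the controller~\eqref{eq:con}, and we do not know whether another model-free feedback tolerates faster growth. It would also be of interest to treat unknown control directions as in~\cite{BIR21}, and nonlinearities which act through the boundary of the PDE.

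\end{document}
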